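# How Many Charts Make Latent Interpolation Geodesic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chart auto-encoders estimate geodesic distance by decoding a latent segment and measuring its length. By Beltrami's theorem, this can be exact only in constant curvature. We ask how many charts a closed $d$-dimensional manifold needs for the relative error to be at most $\epsilon$. For an open dense set of metrics, we prove that the answer has order $\epsilon^{-1/4}$ when $d=2$, $\epsilon^{-5/8}$ when $d=3$, and $\epsilon^{-d/4}$ when $d\ge4$. No metric has a higher order. The upper bounds use smooth decoders on $d$-dimensional cubes, while the lower bounds allow continuous decoders of any latent dimension. We also show that nonconstant curvature always forces order at least $\epsilon^{-1/6}$ when $d=2$ and $\epsilon^{-1/2}$ when $d\ge3$, and that both orders occur. Finally, we determine the exponent of every smooth closed surface: it is $0$, $1/6$ or $1/4$.

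## 1 Introduction

A decoder turns the segment between two latent codes into a curve of data, and this curve is often treated as a shortest path. Schonsheck, Chen and Lai [1] do so with their chart auto-encoder (CAE), which covers a data manifold by the images of several latent cubes. To estimate a geodesic distance, they sample a latent path, decode the samples, and add up the distances between neighbors.

Finer sampling recovers the length of the decoded curve, which may still exceed the geodesic distance. For straight latent paths, Beltrami's theorem [2] shows that the excess cannot vanish throughout a chart unless the curvature is constant. A CAE can reduce it by using more charts. We ask how many are needed for a relative error of $\epsilon$.

Consider three convex surfaces. A round sphere needs a bounded number of charts, since central projection sends lines to great circles. We will see that any other ellipsoid of revolution needs order $\epsilon^{-1/6}$, and that an ellipsoid with three different axes needs order $\epsilon^{-1/4}$. The count therefore detects geometry that topological chart counts miss.

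Balls of radius about $\epsilon^{1/4}$ always work, and give $O(\epsilon^{-d/4})$ charts. We show that this is generically optimal for $d\ge4$ and never optimal for $d=2,3$. On a surface, long strips do better. In dimension three, needles along certain directions determined by the Ricci tensor do better. The main work is to prove that no other decoder, however irregular, improves on these shapes.

### 1.1 Related Work

The gap between latent segments and geodesics was studied in [7, 8], and regularizers that promote good linear interpolation were developed in [9, 10]. Stolberg-Larsen and Sommer [11] compute geodesic interpolation in atlas models. Cunningham [12] learns normal coordinates, which straighten the geodesics through one point. Paluzo-Hidalgo and Ike [13] give topological constraints on the number of charts. To our knowledge, no lower bound growing with interpolation accuracy was known. Asking charts to be nearly isometric gives the standard upper bound $O(\epsilon^{-d/2})$.

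The exact problem is classical. Its differential obstructions are the projective Weyl and Liouville tensors; see [3, 4]. These cannot be applied directly here, because a length bound gives no control on the derivatives of a decoder.

We use incidence arguments, in the tradition of Cartan's axiom of planes and Busemann's Desarguesian spaces [5]. On surfaces we use the classical closing of hexagons formed by three pencils of lines [6]. Passing from a constraint on tuples of points to a volume bound is in the spirit of nonconcentration inequalities [14], although we need only Fubini's theorem.

## 2 Background on Geodesics and Fermi Coordinates

Throughout, $M$ is a closed, connected, smooth Riemannian manifold of dimension $d\ge2$, with distance $\rho$. For orthonormal $u,v$, the sectional curvature is $\langle R(v,u)u,v\rangle$. Constants may depend on $M$.

Let $\gamma$ be a unit-speed geodesic with a parallel orthonormal normal frame. The point $\exp_{\gamma(t)}\xi$ has *Fermi coordinates* $(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$. These are valid on a box whose size does not depend on $\gamma$. Write
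$$A(t)=R(\cdot,\gamma')\gamma'\big|_{\gamma'^\perp},\qquad \kappa(t)=\frac{\operatorname{tr}A(t)}{d-1}.$$
The metric is Euclidean up to $O(|\xi|^2)$, and $g_{00}=1-\langle A\xi,\xi\rangle+O(|\xi|^3)$ [15]. Hence
$$\Gamma^i_{jk}=O(|\xi|),\qquad \Gamma^0_{00}=O(|\xi|^2),\qquad (\Gamma^i_{00})_{i\ge1}=A(t)\xi+O(|\xi|^2).\tag{1}$$

We will use Liouville's substitution. Let $j''+\kappa j=0$ with $j(0)=1$ and $j'(0)=0$, and put $s(t)=\int_0^tj^{-2}$. Every function $\psi(t)$ satisfies
$$\frac{d^2}{ds^2}\Big(\frac\psi j\Big)=j^3(\psi''+\kappa\psi).\tag{2}$$

**Surfaces.** Let $K$ be the Gaussian curvature and $\kappa_\perp(t)$ its normal derivative at $\gamma(t)$. The metric is $G^2dt^2+d\xi^2$, where $G=1-\kappa\xi^2/2-\kappa_\perp\xi^3/6+O(\xi^4)$. A graph $\xi(t)$ is a geodesic exactly when
$$\xi''=GG_\xi+(G_t/G)\xi'+2(G_\xi/G)\xi'^2.$$
The coordinate $\psi=\int_0^\xi G^{-2}\,d\xi=\xi+O(|\xi|^3)$ cancels the last term, and the equation becomes
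$$\psi''=-\kappa\psi-\tfrac12\kappa_\perp\psi^2+O(|\psi|^3+\psi^2|\psi'|).\tag{3}$$

**Dimension three.** Borrowing a term from crystal optics, we call a line $\mathbb Ru$ an *optic axis* if $R(\cdot,u)u$ is a multiple of the identity on $u^\perp$.

Every point has one. Indeed, the curvature of the plane $w^\perp$ is a quadratic form $\sum k_iw_i^2$ in the unit vector $w$, written in a Ricci eigenbasis with $k_1\le k_2\le k_3$. This form equals $k_2|w|^2$ on the planes
$$\sqrt{k_3-k_2}\,w_3=\pm\sqrt{k_2-k_1}\,w_1,$$
so their normals are optic axes.

If the Ricci eigenvalues are distinct, interlacing shows that there are no other optic axes. In that case, a *principal plane* is the span of two Ricci eigenvectors. Each optic axis lies in exactly one of the three principal planes.

## 3 Geodesic Approximation by Charts

This section states the results. Full proofs are in Appendix A.

**Definition 1 (Geodesic chart).** An *$\epsilon$-geodesic chart* is a continuous map $D:Z\to M$, where $Z$ is a compact convex set of any finite dimension, such that
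$$\operatorname{length}\big(D|_{[z,z']}\big)\le(1+\epsilon)\,\rho(Dz,Dz')\qquad\text{for all }z,z'\in Z.$$
Let $L(\epsilon)$ be the least number of such charts whose images cover $M$.

The decoder need not be injective or differentiable, and nothing is assumed about an encoder. All estimates concern $\epsilon\to0$, and $\asymp$ means equality up to constant factors.

**Theorem 1 (Quantitative Beltrami theorem).** If $M$ has constant curvature, then $L(\epsilon)$ is bounded. Otherwise,
$$L(\epsilon)\ge c\,\epsilon^{-1/6}\quad(d=2),\qquad L(\epsilon)\ge c\,\epsilon^{-1/2}\quad(d\ge3).$$
In every dimension, some manifold attains the stated order.

### 3.1 Main Theoretical Results

Most manifolds need more charts than this. Put
$$\alpha_2=\tfrac14,\qquad \alpha_3=\tfrac58,\qquad \alpha_d=\tfrac d4\quad(d\ge4).$$
For $u,v\in T_oM$, define
$$Q_0(u,v)=u\wedge v\wedge R(v,u)u,\qquad Q_1(u,v)=u\wedge v\wedge(\nabla_uR)(v,u)u.$$

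**Definition 2 (Nondegenerate point).** The point $o$ is *nondegenerate* if the following holds there.

- For $d=2$: $dK\wedge d|\nabla K|^2\ne0$.
- For $d=3$: the Ricci eigenvalues are distinct; (a) $Q_1$ is not identically zero on $\Pi\times\Pi$ for any principal plane $\Pi$; and (b) $Q_1(u,v)\neq0$ whenever $u$ spans an optic axis and $u,v$ span a principal plane.
- For $d\ge4$: there are no subspaces $0\ne F\subseteq F'$ with $\dim F+\dim F'=d+1$ such that $Q_0$ vanishes on $F\times F'$.

**Theorem 2 (Optimal number of charts).** Every $M$ satisfies $L(\epsilon)\le C\epsilon^{-\alpha_d}$, using smooth embeddings of the $d$-cube whose interiors cover $M$. If $M$ has a nondegenerate point, then
$$L(\epsilon)\asymp\epsilon^{-\alpha_d}.$$
On every closed manifold, the metrics with a nondegenerate point are open and dense in the $C^\infty$ topology.

Taking the inverse maps as encoders, the upper bound is achieved by a faithful representation in the sense of [1]. The lower bound shows that extra latent dimensions do not improve the order. For surfaces we can treat every metric.

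**Theorem 3 (Classification of surfaces).** Let $d=2$.

1. If $K$ is constant, then $L(\epsilon)$ is bounded.
2. If $K$ is nonconstant and $dK\wedge d|\nabla K|^2\equiv0$, then $L(\epsilon)=\epsilon^{-1/6+o(1)}$.
3. Otherwise, $L(\epsilon)\asymp\epsilon^{-1/4}$.

The identity in the second case says that the gradient lines of $K$ are geodesics.

**Sketch of proof.** The upper bounds come from covering $M$ by the tubes of Section 4. The lower bounds come from a local estimate.

**Theorem 4 (Local chart volume).** Let $o\in M$, and suppose that one of the following holds:

- $o$ is nondegenerate, and $\alpha=\alpha_d$;
- $d\ge3$, the sectional curvatures at $o$ are not all equal, and $\alpha=1/2$;
- $d=2$, $dK(o)\ne0$, and $\alpha=1/6$.

Then there are $r,C>0$ such that every $\epsilon$-geodesic chart satisfies
$$\operatorname{vol}\big(D(Z)\cap B(o,r)\big)\le C\epsilon^\alpha.$$

To prove this, we slice the image into widths $a_1\ge\dots\ge a_d$ whose product bounds its volume. Large widths produce many thin triangles in the image. Segments that meet in a latent triangle still meet after decoding, so the corresponding geodesics must nearly meet. This forces curvature components to vanish, which the hypothesis forbids.

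## 4 Decoder Architecture

**Tube decoder.** Fix a geodesic $\gamma$ and $0<b\le a\le r_0$, where $r_0$ is a small constant. On the box $[-a,a]\times[-b,b]^{d-1}$, which is affinely a cube, let $D(s,\zeta)$ be the point with Fermi coordinates
$$t=t(s),\qquad \xi=j(t)\zeta.$$
For $d=2$, set $\psi=j(t)\zeta$ instead. For small $r_0$ this is a smooth embedding, and the interior of its image contains the $b/4$-neighborhood of $\gamma([-a/2,a/2])$.

**Proposition 1.** The tube decoder is a $C\theta^2$-geodesic chart, where
$$\theta=ab\max_{|t|\le2a}\|A-\kappa I\|+b^2\quad(d\ge3),\qquad \theta=b^2\int_{-2a}^{2a}|\kappa_\perp|\,dt+b^3\quad(d=2).$$

**Number of charts.** Up to constants, Theorem 2 uses the following tubes.

| Dimension | Axis | Length $a$ | Width $b$ | Charts |
|---|---|---|---|---|
| $2$ | arbitrary | $1$ | $\epsilon^{1/4}$ | $\epsilon^{-1/4}$ |
| $3$ | near an optic axis | $\epsilon^{1/8}$ | $\epsilon^{1/4}$ | $\epsilon^{-5/8}$ |
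| $d\ge4$ | arbitrary | $\epsilon^{1/4}$ | $\epsilon^{1/4}$ | $\epsilon^{-d/4}$ |

**Decoders that leave the manifold.** Suppose $M\subset\mathbb R^m$ has reach $\tau$ and nearest-point projection $\mathcal P$. Let $D$ take values within $\epsilon$ of $M$, and let decoded segments have Euclidean length at most $(1+\epsilon)\rho(\mathcal PDz,\mathcal PDz')$. On this neighborhood $\mathcal P$ is $\tau/(\tau-\epsilon)$-Lipschitz [16, Theorem 4.8], so $\mathcal P\circ D$ is an $O(\epsilon)$-geodesic chart. The lower bounds therefore also apply to such decoders, including neural networks of any size, when their projected images cover $M$.

## 5 Illustrative Examples

**Surfaces of revolution.** Reflection symmetry gives $\kappa_\perp=0$ along meridians. Thus meridian tubes with $a=r_0$ and $b=c\epsilon^{1/6}$ are $\epsilon$-geodesic, and $O(1/b)$ of them cover the surface. If $K$ is nonconstant, then $L(\epsilon)\asymp\epsilon^{-1/6}$.

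**Triaxial ellipsoids.** In confocal coordinates $u,v$, the curvature is a constant multiple of $(uv)^{-2}$. For fixed $uv$, the quantity $|\nabla(uv)|^2$ is a nonconstant quadratic in $u+v$. Hence $L(\epsilon)\asymp\epsilon^{-1/4}$.

**The product $S^{d-1}\times S^1$, $d\ge3$.** Use central projection from a small fixed cube on the first factor, and an interval of length $b$ on the second. A decoded segment follows a great circle with speed $v$ satisfying $|\dot v|\le Cv^2$. It follows $S^1$ with constant speed $w\le b$. Its total geodesic curvature is
$$\int_0^1\frac{|\dot v|\,w}{v^2+w^2}\le Cb.$$
By Lemma 1 below, we may take $b=c\epsilon^{1/2}$. Hence $L(\epsilon)\asymp\epsilon^{-1/2}$.

## 6 Conclusions

We have determined the order of the number of charts needed for geodesic latent interpolation, for generic metrics in every dimension. Elongated charts improve the exponent for every metric in dimensions two and three, and generically give no improvement from dimension four on. We have not classified the exponents of degenerate metrics for $d\ge3$, and we do not know whether the $o(1)$ in Theorem 3 can always be removed.

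## Appendix A. Proofs

Put $\eta=\sqrt\epsilon$. For positive sequences, $f\ll g$ means $f/g\to0$.

### A.1 Length estimates

**Lemma 1.** A sufficiently short regular $C^2$ curve with total geodesic curvature $\theta\le1/4$ has length at most $1+C\theta^2$ times the distance between its endpoints.

*Proof.* Parameterize the curve $c$ by arc length $s$. Put $r=\rho(c(0),\cdot)$ and $V=\nabla(r^2/2)$. The endomorphism $\nabla V$ equals $I+O(r^2)$ and fixes $V$, so $|\nabla_{c'}V-c'|\le Cr|V\wedge c'|$. Consequently,
$$|\nabla_{c'}(V\wedge c')|\le C|V\wedge c'|+s|\nabla_{c'}c'|,\qquad \langle V,c'\rangle'\ge\tfrac12-s|\nabla_{c'}c'|.$$
Integration and Gronwall's inequality give $|V\wedge c'|\le Cs\theta$ and $\langle V,c'\rangle\ge s/4$. The angle $\varphi$ between $V$ and $c'$ is therefore acute, with $\tan\varphi\le C\theta$. Integrating $(r\circ c)'=\cos\varphi$ finishes the proof. ∎

**Proof of Proposition 1.** Parameterize a latent segment affinely by $[0,1]$, and let $c$ be its image.

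Suppose $d\ge3$. From $\dot t=j^2\dot s$ and $\xi=j\zeta$ we get
$$\ddot t=\mu\dot t,\qquad \ddot\xi=\mu\dot\xi-\kappa\dot t^2\xi,\qquad\text{where }\mu=2j'\dot t/j.$$
Also $|\dot t|=O(a)$ and $|\xi|+|\dot\xi|=O(b)$. With $\sigma=\max\|A-\kappa I\|$, equation (1) gives
$$\nabla_{\dot c}\dot c=\mu\dot c+O\big((\sigma b+b^2)\dot t^2+b|\dot\xi||\dot c|\big).$$
The total curvature $\int_0^1|(\nabla_{\dot c}\dot c)^\perp|/|\dot c|$ is thus $O(\sigma ab+b^2)$.

Suppose $d=2$. Segments with constant $s$ decode to geodesics. By (2), the others decode to graphs with $\psi''=-\kappa\psi$, along which $|\psi|$ and $\int|\psi'|\,dt$ are $O(b)$. Their total curvature is at most a constant times the integrated defect in (3), which is $O(b^2\int|\kappa_\perp|+b^3)$.

In both cases Lemma 1 applies once $r_0$ is small. ∎

**Lemma 2.** Let $D$ be an $\eta^2$-geodesic chart with $\eta\le1$, and let $\ell=\rho(Dz,Dz')$ be sufficiently small. Then $D([z,z'])$ is within Hausdorff distance $2\eta\ell$ of the minimizing geodesic between its endpoints.

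*Proof.* Assume $\ell>0$, and call the endpoints $x,y$. For $p$ on the decoded curve, put
$$\lambda=\frac{\rho(x,p)}{\rho(x,p)+\rho(p,y)},\qquad F=(1-\lambda)\rho(x,\cdot)^2+\lambda\rho(y,\cdot)^2.$$
On a small convex ball, $\operatorname{Hess}F\ge g$. The minimum of $F$ is $\lambda(1-\lambda)\ell^2$, attained at the point $q$ a fraction $\lambda$ along the geodesic. Hence
$$\tfrac12\rho(p,q)^2\le F(p)-F(q)\le\lambda(1-\lambda)\big((1+\eta^2)^2-1\big)\ell^2\le\tfrac34\eta^2\ell^2.$$
By continuity, $\lambda$ takes every value in $[0,1]$. ∎

### A.2 Thin triangles

Consider a sequence of $\eta^2$-geodesic charts, with points $x_0,x_1,x_2$ in their images. We suppress the sequence index. Let $\gamma$ be the minimizing geodesic with $\gamma(0)=x_0$ and $\gamma(a)=x_1$, extended in both directions. Suppose $x_2$ has Fermi coordinates $(O(b),b\nu)$, where $\nu$ is the first vector of the normal frame.

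**Proposition 2.** Suppose that $a$, $b/a$ and $\delta=\eta a/b$ tend to zero.

1. If $d\ge3$ and $\pi$ is the projection of $\mathbb R^{d-1}$ onto $\nu^\perp$, then
$$|\pi A(0)\nu|+a|\pi A'(0)\nu|=O\Big(a^2+\frac ba+\frac\eta{ab}\Big).$$
2. If $d=2$, then
$$|\kappa_\perp(0)|+a|\kappa_\perp'(0)|=O\Big(a^2+\frac ba+\frac\eta{ab^2}\Big).$$

*Proof.* Use the coordinates $(X,Y)=(t/a,\xi/b)$. Let $c:[0,1]\to M$ be the minimizing geodesic between two points with bounded $(X,Y)$. Its speed is $O(a)$, so (1) gives $|\ddot c|\le Ca^2\max|\xi|$ in Fermi coordinates. Thus $\max|\xi|\le O(b)+Ca^2\max|\xi|$, and $\max|\xi|=O(b)$. Together with Lemma 2, this gives the following in the coordinates $(X,Y)$.

> **(S)** The geodesic is within $O(a^2)$ of the affine segment in $C^2$. Any decoded segment with the same endpoints is within Hausdorff distance $O(\delta)$ of the geodesic.

Choose preimages $\hat x_i$ of $x_i$, and let $T$ be their convex hull. Applying (S) twice shows that $D(T)$ is bounded in these coordinates. If the endpoints of a geodesic have different limiting $X$-coordinates, then it is a graph over $X$ with bounded slope.

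*Part 1.* Write $Y=Y_1\nu+W$, where $W=\pi Y$. The three vertices have $W=0$. By (S), $W=O(a^2+\delta)$ on $D(T)$ and on geodesics joining its points.

By (1), geodesic graphs of bounded slope satisfy $\xi''=-A\xi+O(|\xi|^2+|\xi||\xi'|)$. Rescaling gives
$$\frac{d^2W}{dX^2}=-a^2\big(\pi A(0)\nu+aX\pi A'(0)\nu\big)Y_1+O(a^4+ab+\delta).$$
Put $m=a^2|\pi A(0)\nu|+a^3|\pi A'(0)\nu|$. If the assertion fails, then $a^4+ab+\delta\ll m$ along a subsequence. Along a further subsequence,
$$W''/m=(c_0+c_1X)Y_1+o(1),$$
where the vectors $c_0,c_1$ are not both zero.

On the geodesic from $x_2$ to $x_1$, we have $Y_1\to1-X$, and $W$ vanishes at both ends. So $W/m$ converges to
$$h_{c_0,c_1}(X)=-X(1-X)\Big[\frac{2-X}6c_0+\frac{1+X-X^2}{12}c_1\Big].$$

Fix $0<\lambda<1$. By (S), choose $\hat p\in[\hat x_0,\hat x_1]$ and $\hat q\in[\hat x_2,\hat x_1]$ whose images $p,q$ have $X\to\lambda$. Since $\delta\ll m$, we have $W(p)/m\to0$ and $W(q)/m\to h_{c_0,c_1}(\lambda)$.

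On the geodesics $x_0q$ and $x_2p$, the limits of $Y_1$ are $(1-\lambda)X/\lambda$ and $1-X/\lambda$. The corresponding limits of $W/m$ are
$$H_1(X)=\frac X\lambda h_{c_0,c_1}(\lambda)+\frac{(1-\lambda)X}\lambda\Big[\frac{X^2-\lambda^2}6c_0+\frac{X^3-\lambda^3}{12}c_1\Big],$$
$$H_2(X)=h_{\lambda^2c_0,\lambda^3c_1}(X/\lambda).$$

The latent segments $[\hat x_0,\hat q]$ and $[\hat x_2,\hat p]$ meet. Hence the two geodesics pass within $O(\delta)=o(m)$ of each other. The limits of $Y_1$ show that this happens at $X\to\lambda/(2-\lambda)$. At that value,
$$0=H_1-H_2=-\frac{2\lambda(1-\lambda)^2}{3(2-\lambda)^2}\Big[c_0+\frac{2+2\lambda-\lambda^2}{4(2-\lambda)}c_1\Big].$$
The coefficient of $c_1$ in the bracket is not constant in $\lambda$. Thus $c_0=c_1=0$, a contradiction.

*Part 2.* Put $m=\tfrac12a^2b(|\kappa_\perp(0)|+a|\kappa_\perp'(0)|)$, which tends to zero. If the assertion fails, then $a^4b+ab^2+\delta\ll m$ along a subsequence.

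Replace $(X,Y)$ by $(s(t)/s(a),\ \psi/(jb))$, followed by the linear map that makes
$$x_0=(0,0),\qquad x_1=(1,0),\qquad x_2=(0,1).$$
Both changes tend to the identity in $C^1$ on bounded sets. So geodesics still converge to segments in $C^1$, and the $O(\delta)$ bound in (S) persists. The linear change multiplies second derivatives of graphs of bounded slope by $1+o(1)$. By (2) and (3), along a further subsequence, geodesic graphs satisfy
$$Y''=m\big(f(X,Y)+o(1)\big),\qquad f=(c_0+c_1X)Y^2,\qquad (c_0,c_1)\ne0.\tag{4}$$

*Three approximate invariants.* On the open triangle, put $U=1-X-Y$ and
$$\ell_0=\log(Y/X),\qquad \ell_1=\log(U/Y),\qquad \ell_2=\log(X/U).$$
These functions sum to zero, and $\ell_i$ is constant on lines through $x_i$. Define
$$w_i(P)=\big(X(P)-X(x_i)\big)^2\int_0^1(1-\lambda)f\big(x_i+\lambda(P-x_i)\big)\,d\lambda.$$
By (4) and Taylor's formula, a geodesic from $x_i$ to an interior point lies at height $mw_i+o(m)$ above its initial tangent line.

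Now take two latent points on one ray from $\hat x_i$, whose images have interior limits. The image of the nearer point is within $o(m)$ of the geodesic from $x_i$ to the image of the farther one. Therefore
$$\ell_i-m\,w_i\,\partial_Y\ell_i\quad\text{agrees at the two images up to }o(m).\tag{5}$$

Integration gives
$$w_0=\frac{X^2Y^2(5c_0+3c_1X)}{60},\qquad w_1=\frac{(1-X)^2Y^2\big(5c_0+c_1(2+3X)\big)}{60},$$
$$w_2=\frac{X^2\big(5c_0(3+2Y+Y^2)+c_1X(3+4Y+3Y^2)\big)}{60}.$$
Hence $H=\sum_iw_i\partial_Y\ell_i$ equals
$$H=\frac{w_0-w_1}Y+\frac{w_2-w_1}U=-N(X)-\frac{5c_0(Y-3X)+c_1(2Y-3X)}{60U},\tag{6}$$
where $N(X)=c_0X/4+c_1(X+X^2)/20$.

*A closed hexagon.* Use $(p,q)=(\ell_0,-\ell_2)$ as coordinates on the open triangle. Lines through the three vertices are the level sets of $p$, $q$ and $q-p$. By (S), the latent triangle $T$ is eventually nondegenerate, so its barycentric coordinates give it such coordinates too.

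Fix $(p,q)$ and $h>0$, and put $P_{kl}=(p+kh,q+lh)$. Applying (S) to the side $[\hat x_0,\hat x_1]$ and then to a segment from $\hat x_2$, choose latent points
$$\hat P_{00}=(\hat p,\hat q),\qquad \hat P_{10}=(\hat p+\hat h,\hat q)$$
whose images tend to $P_{00}$ and $P_{10}$. They are eventually interior, because the sides of $T$ decode near the sides of the limit triangle.

Put $\hat P_{kl}=(\hat p+k\hat h,\hat q+l\hat h)$. Each of $\hat P_{11},\hat P_{01},\hat P_{21},\hat P_{12},\hat P_{22}$, in this order, is the intersection of two lines joining different vertices to earlier points. By (S), collinearity passes to the limit. So the images of these points tend to the corresponding $P_{kl}$.

Consider the alternating sum
$$[\phi]=\phi(P_{22})-\phi(P_{21})+\phi(P_{10})-\phi(P_{00})+\phi(P_{01})-\phi(P_{12}).$$
For each vertex, the six points split into three pairs of opposite sign, each pair on a line through that vertex. The same holds in $T$. Summing (5) over the nine pairs and using $\sum\ell_i=0$ gives $[H]=0$.

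The last term of (6) is a combination of $X/U=e^{\ell_2}$ and $Y/U=e^{-\ell_1}$, whose alternating sums vanish. Therefore $[N(X)]=0$ for all $p,q,h$.

This alternating sum is the third difference with steps $(h,0),(0,h),(h,h)$. Dividing by $h^3$ and letting $h\to0$ gives
$$\partial_p\partial_q(\partial_p+\partial_q)N(X)=0.$$
Put $S=e^p+e^q$, so that $X=1/(1+S)$, and let $\phi(S)=N(1/(1+S))$. The equation reads $(S\phi')''=0$. Since $S\phi'\to0$ as $S\to\infty$, the function $\phi$ is constant. Thus $c_0=c_1=0$, a contradiction. ∎

### A.3 Proof of Theorem 4

Suppose the conclusion fails. Then there are $\eta_n^2$-geodesic charts with
$$\operatorname{vol}\big(D_n(Z_n)\cap\bar B(o,1/n)\big)\gg\eta_n^{2\alpha}.$$
In particular, $\eta_n\to0$. We work in normal coordinates at $o$ and suppress $n$. We pass to subsequences freely, so that in each comparison below either $f\gg g$ or $f=O(g)$.

**Slicing.** Let $S_1$ be the compact intersection above. Given $S_i$, let $a_i$ be its diameter, and choose $p_i,q_i\in S_i$ with $q_i-p_i=a_ie_i$ and $|e_i|=1$. For $i<d$, Fubini's theorem gives a slice $S_{i+1}$ of $S_i$, orthogonal to $e_i$, such that
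$$\operatorname{vol}_{d-i}S_{i+1}\ge a_i^{-1}\operatorname{vol}_{d-i+1}S_i.$$
It follows that
$$a_1\ge\dots\ge a_d>0,\qquad a_1\to0,\qquad a_1\cdots a_d\gg\eta^{2\alpha}.\tag{7}$$

Choose $x_0\in S_d$. We may assume that all the bounded vectors $(p_i-x_0)/a_i$ and $(q_i-x_0)/a_i$ converge. From now on $e_i$ denotes the limiting orthonormal basis, and $E_i=\operatorname{span}(e_1,\dots,e_i)$.

**Limit sets.** For a sequence $r\to0$ with $r\gg\eta$, let $\Lambda(r)$ be the set of limits of sequences $(y-x_0)/r$ with $y\in D(Z)$. It contains $0$. It is convex by Lemma 2, since geodesics of length $O(r)$ are within $O(r^2)$ of segments.

If $\eta\ll r'\le r$, then $\Lambda(r)\subseteq\Lambda(r')$. Indeed, the point a fraction $r'/r$ along the geodesic from $x_0$ to $y$ is
$$x_0+(r'/r)(y-x_0)+O(rr'),$$
and $D(Z)$ has a point within $O(\eta r)=o(r')$ of it. Since $\Lambda(a_k)$ contains two points differing by $e_k$, we conclude that
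$$E_i\subseteq\operatorname{span}\Lambda(r)\qquad\text{whenever }\eta\ll r\le a_i.\tag{8}$$

Suppose $\eta\ll b\ll a\to0$, and let $u\in\Lambda(a)$ and $v\in\Lambda(b)$ be independent. The points defining $u$ and $v$ form, with $x_0$, a triangle as in Proposition 2, whose parameters are comparable to $a,b$. Its direction $\gamma'(0)$ tends to $u/|u|$, and $\nu$ tends to the normalized component of $v$ orthogonal to $u$.

For $d\ge3$ and $i\le l$, this gives two rules.

- **(A)** If $a_ia_l\gg\eta$, then $Q_0=0$ on $E_i\times E_l$.
- **(B)** If $a_i^2a_l\gg\eta$ and $a_i^4\gg\eta$, then $Q_1=0$ on $E_i\times E_l$.

To prove them, take $a=a_i$. For (A), choose $\eta/a\ll b\ll a_l$; the bound in Proposition 2 is then $o(1)$. For (B), choose $\eta/a^2\ll b\ll\min(a_l,a^2)$; the bound is then $o(a)$. So the relevant polynomial vanishes on $\Lambda(a)\times\Lambda(b)$, trivially so for dependent pairs. A convex set containing $0$ has interior in its span, and (8) gives the claim.

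**Unequal sectional curvatures, $d\ge3$.** Suppose $a_{d-1}a_d\gg\eta$. By (A), for every nonzero $u\in E_{d-1}$, every vector in $u^\perp$ is an eigenvector of $R(\cdot,u)u$. So all planes containing $u$ have the same curvature. Any two such vectors $u$ lie in a common plane, and every plane meets $E_{d-1}$. Thus all sectional curvatures at $o$ agree, contrary to the hypothesis. Therefore
$$a_{d-1}a_d=O(\eta),\tag{9}$$
which contradicts (7) for $\alpha=1/2$.

**Nondegenerate point, $d\ge4$.** Rule (A) gives $a_ia_{d+1-i}=O(\eta)$ for every $i$. Multiplying these bounds gives $a_1\cdots a_d=O(\eta^{d/2})$, contradicting (7).

**Nondegenerate point, $d=3$.** Here (7) says $a_1a_2a_3\gg\eta^{5/4}$. By (9), $a_1\gg\eta^{1/4}$ and $a_3=O(\eta^{1/2})$.

If $a_1^2a_3\gg\eta$, then (A) makes $E_1$ an optic axis and (B) gives $Q_1(e_1,\cdot)=0$. This contradicts condition (b). Hence $a_1^2a_3=O(\eta)$, so $(a_1a_3)^2=O(\eta^{3/2})$ and $a_2\gg\eta^{1/2}$.

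Rule (A) now gives $Q_0=0$ on $E_2\times E_2$. For an orthonormal frame $u,v,w$ in dimension three,
$$\langle R(v,u)u,w\rangle=\operatorname{Ric}(v,w).\tag{10}$$
So $E_2$ is a principal plane.

If $a_2\gg\eta^{1/4}$, then (B) contradicts condition (a). Hence $a_2=O(\eta^{1/4})$ and $a_1a_3\gg\eta$, so $E_1$ is an optic axis by (A). Finally, $a_1^2a_2\gg\eta$, so (B) gives $Q_1(e_1,e_2)=0$. This contradicts condition (b).

**Surfaces with $dK(o)\ne0$.** Suppose $a_2^3\gg\eta$. Take $a=a_2$ and $(\eta/a)^{1/2}\ll b\ll a$. By (8), both $\Lambda(a)$ and $\Lambda(b)$ span the plane. Proposition 2 shows that $dK(o)$ vanishes on $u^\perp$ for every nonzero $u\in\Lambda(a)$, so $dK(o)=0$. Therefore
$$a_2=O(\eta^{1/3}),\tag{11}$$
which contradicts (7) for $\alpha=1/6$.

**Nondegenerate point, $d=2$.** Here $a_1a_2\gg\eta^{1/2}$. By (11), $a_1^2\gg\eta/a_2^2\ge ca_2$. With $a=a_1$ and $b=a_2$, the bound in Proposition 2 is therefore $o(a)$. So some orthonormal pair $u,\nu$ at $o$ satisfies
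$$dK(\nu)=0,\qquad \operatorname{Hess}K(u,\nu)=0.$$
Then $\nabla K$ is parallel to $u$, and both $dK$ and $d|\nabla K|^2$ vanish on $\nu$. This contradicts nondegeneracy. ∎

### A.4 Proof of Theorem 1

In constant curvature, finitely many affine, central-projection or Klein charts cover $M$, and these are $0$-geodesic.

Otherwise, some point satisfies the second or third hypothesis of Theorem 4; for $d\ge3$ this is Schur's lemma. Covering $B(o,r)$ then takes at least $\operatorname{vol}B(o,r)/(C\epsilon^\alpha)$ charts. The examples in Section 5 attain both orders. ∎

### A.5 Proof of Theorem 2

The lower bound follows from Theorem 4 in the same way.

**Upper bound.** Fix $p\in M$, a unit vector $u\in T_pM$, and $b\le a\le r_0$. Let
$$\Sigma=\exp_p\{w\perp u:|w|\le a\},$$
and let $\gamma_q$ be the geodesic normal to $\Sigma$ at $q$. Taking a nearest point of $\Sigma$ shows that every point of $B(p,a/2)$ is $\gamma_q(t)$ for some $q$ and some $|t|\le a/2$.

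The map $(q,t)\mapsto\gamma_q(t)$ is uniformly Lipschitz. So the tubes along $\gamma_q$, for $q$ in a $cb$-net of $\Sigma$, cover this ball with their interiors. Covering $M$ by such balls uses
$$O\big(a^{-d}(a/b)^{d-1}\big)=O(a^{-1}b^{1-d})$$
tubes.

For $d=2$, take $a=r_0$ and $b=c\epsilon^{1/4}$. For $d\ge4$, take $a=b=c\epsilon^{1/4}$. In both cases $\theta=O(b^2)$.

For $d=3$, choose $u$ on an optic axis at $p$. The trace-free part of $R(\cdot,u)u|_{u^\perp}$ is Lipschitz on the unit tangent bundle, so $\|A-\kappa I\|=O(a)$ along every tube. Take $a=c\epsilon^{1/8}$ and $b=a^2$, so that $\theta=O(a^4)$.

For small $c$, Proposition 1 makes all these charts $\epsilon$-geodesic. Their number is $O(\epsilon^{-\alpha_d})$.

**Genericity.** Fix $o$. Nondegeneracy at $o$ is an open condition. For $d=3$ this uses continuity of simple eigenspaces, and for $d\ge4$ it uses compactness of flag manifolds. It remains to prove density.

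For $d=2$, the metric $e^{2f}g$ has curvature $e^{-2f}(K-\Delta f)$. A small $f$ that is a cubic form near $o$ makes $dK(o)\ne0$. A small quartic form then changes $\operatorname{Hess}K(o)$ in any desired direction while fixing $dK(o)$.

For $d\ge3$, quadratic perturbations of the metric realize every small change of the algebraic curvature tensor at $o$.

For $d=3$, first make the Ricci eigenvalues distinct. By the derivative of (10), conditions (a) and (b) hold if $(\nabla_u\operatorname{Ric})(v,w)\ne0$ for five suitable orthonormal frames. Replacing $g$ by $e^{2f}g$, with $f$ a cubic form near $o$, fixes $R(o)$ and changes this quantity by $-\partial_u\partial_v\partial_wf$. It suffices to choose a small $f$ outside five hyperplanes.

For $d\ge4$, fix $F\subseteq F'$ of dimensions $i$ and $l=d+1-i$, with an adapted orthonormal basis. If $Q_0=0$ on $F\times F'$, then
$$\langle R(e_q,e_p)e_p,e_r\rangle=0$$
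for distinct $p,q,r$ with $p\le i$ and $\min(q,r)\le l$. These are $i\big[\binom{d-1}2-\binom{i-1}2\big]$ independent linear conditions on $R$.

If $i=1$, equality of the sectional curvatures through $e_1$ adds $d-2$ conditions. The total then exceeds $d-1$, the dimension of the flag manifold.

If $i\ge2$, the count is at least $(d-1)(d-2)$. This is immediate for $i=2$, and for $i\ge3$ it follows from $\binom{i-1}2\le\frac14\binom{d-1}2$. The flag manifold has dimension less than $\binom d2\le(d-1)(d-2)$.

In each case there are more conditions than parameters, so the degenerate curvature tensors form a null set. ∎

### A.6 Proof of Theorem 3

By Theorems 1 and 2, only the upper bound in the second case remains. Fix $0<\omega<1$, and put $b=c\epsilon^{1/6}$ and $a=b^\omega$.

Through every $x\in M$ passes a geodesic on which $\kappa_\perp$ vanishes to infinite order at $x$. On $\{dK\ne0\}$, take the gradient line. On the closure of this set, take a limit of gradient directions. Elsewhere $K$ is locally constant, and any direction works.

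Fix $p\in M$, and let $e_\varphi$ be the unit vector of angle $\varphi$ at $p$. For $(\varphi,r)\in[0,2\pi]\times[-a,a]$, let $\gamma_{\varphi,r}$ start at $\exp_p(re_\varphi)$, perpendicular to the radial geodesic. Along $\gamma_{\varphi,r}$, define
$$F(\varphi,r)=\frac1a\int_{-2a}^{2a}\kappa_\perp(t)^2\,dt.$$
Each derivative of $F$ is bounded uniformly in $p$ and $a$. If $F\le3b^2$, then Proposition 1 and the Cauchy–Schwarz inequality give $\theta=O(b^3)$, so the tube is $\epsilon$-geodesic for small $c$.

Let $x\in B(p,a/4)$. Fermi coordinates along the radial geodesics give a continuous function $r_x(\varphi)$ such that $\gamma_{\varphi,r_x(\varphi)}$ passes through $x$ at a time $|t|\le a/2$. Every geodesic through $x$ arises this way, as one sees by dropping a perpendicular from $p$. The infinite-order vanishing above therefore gives $F\le b^2$ somewhere on the graph of $r_x$. This holds for all small $b$, uniformly in $x$.

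Divide the parameter domain into $O(1/a)$ rectangles with sides at most $2a$. On each, approximate $F$ within $b^2/2$ by a Taylor polynomial $P$, whose degree depends only on $\omega$.

Starting where $F\le b^2$, follow the graph of $r_x$ until it reaches the boundary of its rectangle or the curve $P=2b^2$. At this stopping point, $F\le3b^2$.

All stopping points lie on $O(1/a)$ algebraic curves of bounded degree, each restricted to a rectangle of size $O(a)$. Each such curve meets $O(a/b)$ cells of a generic grid of mesh $c'b$. Indeed, it meets each grid line a bounded number of times and has a bounded number of components.

Choose one stopping point in every cell that contains one. For small $c'$, the resulting $O(1/b)$ tubes cover $B(p,a/4)$. Hence
$$L(\epsilon)\le C_\omega a^{-2}b^{-1}\le C'_\omega\,\epsilon^{-(1+2\omega)/6}.$$
Since $\omega$ is arbitrary, the theorem follows. ∎
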